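\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Which Optimal Consensus Is Reached?\\
Dynamical Systems that Compute Exactly\\ the Nonexpansive Polynomial-Space Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what can be computed by a multi-agent system whose nodes average with their neighbors while moving toward their own convex sets. The nodes are known to agree on a point of the intersection, and we ask which one. We prove that the maps from initial data to this point that can be realized by efficiently constructed polyhedra are exactly the nonexpansive maps computable in polynomial space. Two linear inequalities per node suffice. The same sets give the right answer on every time-varying network with a prescribed lower bound on the influence of each node. This covers directed networks with uniform joint connectivity, and bidirectional networks that may be disconnected for arbitrarily long periods. As a consequence, the system can evaluate any Lipschitz polynomial-space function of the nodes' private data, and predicting its limit is PSPACE-complete. If no bound on influence is prescribed, then with three or more nodes the only possible network-independent limit is the projection of the initial state onto the intersection.
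\end{abstract}

{\bf Keywords:} Multi-agent systems, Optimal consensus, Consensus value, Joint connectivity, Nonexpansive maps, Polynomial space

\section{Introduction}

A consensus protocol raises two questions: whether the agents agree, and what they agree on. For linear averaging, the agreed value is a weighted mean of the initial states. Which other functions a network can evaluate is a basic problem of multi-agent coordination \cite{saber,cortes,hot}, and it is usually approached by designing a protocol for each function.

Shi, Johansson and Hong \cite{sjh} introduced a continuous-time law for finding a common point of convex sets $X_1,\dots,X_N$, related to the discrete-time algorithm of \cite{nop}. Node $i$ adds the term $P_{X_i}(x_i)-x_i$ to its averaging term. They showed that the nodes reach consensus in $X_0=\bigcap_iX_i$ in two cases: the graph is uniformly jointly strongly connected (UJSC), or it is bidirectional and infinitely jointly connected (IJC). These hypotheses were relaxed in \cite{pc}. Much less is known about the second question. For affine sets on fixed or balanced graphs, Shi, Anderson and Helmke \cite{sah} proved that the limit is the projection onto $X_0$ of a weighted mean of the initial states. We know of no description of the limit once the equations are replaced by inequalities.

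Two other lines of work bear on this problem. The first concerns the computational power of dynamics. Polynomial-space computations can be embedded in the simplex method \cite{fs}, in online gradient descent \cite{crw} and in Lipschitz differential equations \cite{kawamura}, and complexity classes have been characterized by polynomial vector fields \cite{bgp,bournez}. Those systems can amplify small differences, whereas the law of \cite{sjh} never increases the distance between two solutions. The second line concerns approximation. Goujon \cite{goujon}, using compositions of proximal maps, and Murari, Furuya and Sch\"onlieb \cite{mfs} recently proved that neural networks with nonexpansive layers are dense among nonexpansive maps. There the layers are applied in a prescribed order, and the density statement does not give descriptions of polynomial size.

The goal of this paper is an exact description of what the law of \cite{sjh} computes. We show that the projection in the formula of \cite{sah} can be replaced by any nonexpansive map computable in polynomial space, and by no other map. The polyhedra are constructed in time polynomial in the dimension and in the number of digits of accuracy. They work under both connectivity conditions of \cite{sjh}, and the only information about the network that they use, besides its size, is a lower bound on the influence of each node. We also show that this information cannot be dispensed with.

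There are two main difficulties. First, polynomially many fixed inequalities must carry out exponentially many operations without ever amplifying a signal. Second, under IJC the order of the interactions is arbitrary: any group of nodes may run alone for as long as it likes, and then be averaged with nodes holding outdated states. We resolve the second difficulty by building a synchronizer into the geometry of the sets. The computation can advance only when every node takes part, although the control law has no counters or acknowledgments.

Section 2 collects the tools we use, and Section 3 states the model and the main results. Section 4 writes a nonexpansive map as a long product of projections. Section 5 executes this product by steepest descent for a small linear program. Section 6 shows that the network follows this descent, and completes the proofs. Section 7 concludes.

\section{Preliminaries}

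In this section, we fix notation and recall some facts from convex analysis and complexity theory.

We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$ and $Q_k=[-1,1]^k$. A map is {\it nonexpansive} if it is $1$-Lipschitz. For a nonempty closed convex set $K$, let $P_K$ be the projector, $|x|_K$ the distance, and $N_K(x)$ the normal cone. The projector is nonexpansive, and
\begin{equation}\label{proj}
\langle x-z,P_K(x)-x\rangle\le-|x|_K^2,\qquad z\in K.
\end{equation}

Polyhedra are given by rational inequalities. Rational numbers are written in binary, while dimensions and numbers of nodes are written in unary. A quantity is called {\it moderate} if it is at most $2^{q(n)}$, where $n$ is the length of the data under discussion and $q$ is a fixed polynomial. An upper bound for a moderate quantity can thus be written down in polynomial time. Projections onto polyhedra can be computed in polynomial time \cite{ktk}.

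The next lemma is due to Hoffman \cite{hoffman}. The size of the constant follows from Cramer's rule.

\begin{lem}\label{lemH}
The distance from a point to the solution set of a consistent rational system of linear inequalities is at most a moderate multiple of the largest violation at that point.
\end{lem}

The following facts on {\it steepest descent} can be found in \cite{brezis}.

\begin{lem}\label{lemB}
Let $P$ be a polyhedron and $c$ a vector. From each point of $P$ starts a unique Lipschitz curve $\gamma:[0,\infty)\to P$ with $\dot\gamma\in-c-N_P(\gamma)$ almost everywhere, and $|\dot\gamma|\le|c|$. Minimizers of $\langle c,\cdot\rangle$ on $P$ are rest points. If $\tilde\gamma$ is a Lipschitz curve in $P$ with $\dot{\tilde\gamma}\in-c-N_P(\tilde\gamma)+e$, then
$$|\gamma(t)-\tilde\gamma(t)|\le|\gamma(s)-\tilde\gamma(s)|+\int_s^t|e|,\qquad s\le t.$$
\end{lem}

Every predicate decidable in polynomial space reduces in polynomial time to the truth of a quantified Boolean formula (QBF) \cite{sm}. We also need a result of Cai and Furst \cite{cf}, based on Barrington's theorem \cite{barrington}. Its proof is recalled in the Appendix.

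\begin{lem}\label{lemCF}
To each QBF $\Psi$ one can assign a word of moderate length whose letters are transpositions of $\{1,\dots,5\}$ or the identity. Its product is the cycle $(1\,2\,3\,4\,5)$ if $\Psi$ is true, and the identity otherwise. The $j$-th letter is computable from $(\Psi,j)$ in polynomial time.
\end{lem}

\section{Problem Formulation and Main Results}

In this section, we introduce the model, define what it means for it to compute a map, and state the results.

\subsection{Multi-agent Model}

Node $i\in\mathcal V=\{1,\dots,N\}$ has a state $x_i\in\R^m$ and a closed convex set $X_i$, and $X_0=\bigcap_iX_i$ is nonempty. The dynamics are
\begin{equation}\label{flow}
\dot x_i=\sum_{j\ne i}a_{ij}(t)(x_j-x_i)+b_i(t)\big(P_{X_i}(x_i)-x_i\big),\qquad i\in\mathcal V .
\end{equation}
The weights $a_{ij}$ and gains $b_i$ are nonnegative and locally integrable. The law of \cite{sjh} has $b_i\equiv1$. For $0<p\le1/N$, we say that the weights and gains form a {\it $p$-network} if the following assumptions hold.

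\medskip
\noindent{\bf A1} {\it (Persistence)} $\int_0^\infty b_i=\infty$ for all $i$, and the arcs $(j,i)$ with $\int_0^\infty a_{ij}=\infty$ form a strongly connected digraph.

\noindent{\bf A2} {\it (Influence)} There is a locally absolutely continuous probability vector $\pi(t)$ with
\begin{equation}\label{adj}
\dot\pi_i=\sum_{j\ne i}(\pi_ia_{ij}-\pi_ja_{ji}),\qquad \pi_i(t)\ge p .
\end{equation}

Equation (\ref{adj}) says that linear averaging conserves $\sum_i\pi_i(t)x_i(t)$. Thus $\pi$ is an absolute probability vector, and A2 is the continuous-time form of the class $\mathcal P^*$ of \cite{tn}. For balanced weights, $\pi_i\equiv1/N$.

In \cite{sjh}, the graph switches with a dwell time $\tau_D>0$, present arcs have weights in $[a_*,a^*]$ with $a_*>0$, and $b_i\equiv 1$. The graph is UJSC if its union over every interval of length $T$ is strongly connected. A bidirectional graph is IJC if its union over every interval $[t,\infty)$ is connected. The following lemma is proved in the Appendix.

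\begin{lem}\label{lemnet}
In this setting, every UJSC network is a $p$-network with
$$p=\big(\min(1,a_*\tau_D)\,e^{-Na^*(T+2\tau_D)}\big)^{N-1},$$
and every IJC network is a $p$-network with $p=(a_*/a^*)^N/N$.
\end{lem}

\begin{remark}\rm
The state-dependent weights $a_{ij}(x,t)$ of \cite{sjh} are covered, since along any solution they are functions of time.
\end{remark}

On a $p$-network with polyhedral sets, all nodes converge to a common point $x^\infty\in X_0$ (Lemma \ref{lemround} below). We call it the {\it consensus point}.

\subsection{Computation by Consensus}

Consider a family of maps $g_w:Q_k\to Q_k$ indexed by binary strings $w$, where $k=k(w)$ is computable in polynomial time. It is a {\it polynomial-space family} if, for rational $u$ and $\varepsilon$, the value $g_w(u)$ can be computed within $\varepsilon$ in space polynomial in the length of $(w,u,\varepsilon)$. We use the first $k$ coordinates of the state for input. The next $k$ coordinates, denoted ${\rm out}(x)$, are the output.

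\begin{defn}\label{defc}
System (\ref{flow}) {\rm computes} the family $(g_w)$ if there is a polynomial-time algorithm with the following property. Given $w$, $N\ge2$ and rationals $p\in(0,1/N]$ and $\varepsilon\in(0,1)$, it returns a point $x^0\in\R^m$ and polyhedra $X_1,\dots,X_N\subseteq\R^m$ with nonempty intersection. For every $p$-network and all $u_1,\dots,u_N\in Q_k$, the solution with $x_i(0)=x^0+(u_i,0)$ satisfies
\begin{equation}\label{goal}
\Big|{\rm out}(x^\infty)-g_w\Big(\sum_i\pi_i(0)u_i\Big)\Big|\le\varepsilon .
\end{equation}
\end{defn}

In particular, if all nodes have the same input $u$, then the output is within $\varepsilon$ of $g_w(u)$ however the graph switches.

\subsection{Main Results}

Our main result is the following characterization.

\begin{thm}\label{thm1}
System (\ref{flow}) computes $(g_w)$ if and only if $(g_w)$ is a polynomial-space family of nonexpansive maps.

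In that case, one can arrange that $X_0=\{0\}\times Q_k\times\{0\}$. Moreover, each $X_i$ needs at most two inequalities as soon as $N$ exceeds a polynomial in the length of $(w,\varepsilon)$.
\end{thm}

The intersection is therefore the same cube for all maps, and the whole computation lies in the choice of a point in it.

If each node may encode its own data by an affine map, then both the weighted mean and the restriction to nonexpansive maps disappear.

\begin{thm}\label{thm2}
Let $G_w:(Q_k)^N\to Q_k$ be a polynomial-space family with moderate Lipschitz constants, where $N=N(w)\ge2$ is computable in polynomial time. Given $w,p,\varepsilon$, one can construct in polynomial time polyhedra $X_i$ and affine maps $E_i$ with the following property. For every $p$-network and all $u_1,\dots,u_N\in Q_k$, if $x_i(0)=E_i(u_i)$, then $k$ designated coordinates of $x^\infty$ are within $\varepsilon$ of $G_w(u_1,\dots,u_N)$.
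\end{thm}

For example, the nodes can minimize $\sum_i|z-u_i|^2$ on an unknown unbalanced digraph, although the summands have no common minimizer. Through multilinear extension, they can also decide any polynomial-space predicate of their private bits.

\begin{cor}\label{cor1}
For polyhedral sets, a rational initial state, and constant rational weights and gains satisfying A1, the consensus point can be computed within $\varepsilon$ in polynomial space. Computing it within $1/2$ is PSPACE-hard. This holds even for a path graph with unit weights and gains, at most two inequalities per node, and $X_0$ a segment of length $2$.
\end{cor}

Hence, unless ${\rm P}={\rm PSPACE}$, no efficiently solvable optimization problem extends the formula of \cite{sah} to polyhedra. The last result shows that the bound $p$ must be known when the sets are chosen.

\begin{thm}\label{thm3}
Let $N\ge3$, let $X_1,\dots,X_N$ be polyhedra with nonempty intersection, and let all nodes start at the same point $x$. For every $\varepsilon>0$ there is a $p$-network, for some $p>0$ and with weights and gains in $\{0,1\}$, such that $|x^\infty-P_{X_0}(x)|\le\varepsilon$.

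Consequently, if the algorithm in Definition \ref{defc} is not given $p$, then $(g_w)$ is computable in polynomial time.
\end{thm}

\begin{remark}\rm
These are results on expressive power, and they do not give fast algorithms. The numbers in the construction have polynomially many digits, but the initial distance to $X_0$ and the convergence time are exponentially large. Also, the nodes are not anonymous, since their sets and encodings differ.
\end{remark}

\section{Projection Programs}

In this section, we approximate a nonexpansive map by a product of exponentially many half-space projections, each of which is easy to compute from its index.

Let $\ell$ denote a nonconstant affine function on $\R^d$ with integer coefficients, so that $|\nabla\ell|\ge1$. Rational coefficients are reduced to this case by scaling. An {\it instruction} is one of the following maps:
\begin{itemize}
\item the identity, or the projection onto $\{\ell\le0\}$;
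\item the reflection in $\{\ell=0\}$;
\item a {\it guarded projection} $(\Psi,\ell)$, which projects onto $\{\ell\le0\}$ if the QBF $\Psi$ is true and is the identity otherwise.
\end{itemize}
A {\it program} is a Boolean circuit which, given $j\in\{0,\dots,S-1\}$ with $S=2^n$, writes out the $j$-th instruction. We identify it with the composition $\Pi$ of its instructions. It is {\it plain} if it uses only instructions of the first kind. Any polynomial-time rule for the $j$-th instruction can be converted to such a circuit, and blocks of instructions can be padded with identities.

We use three simple facts. A rational translation is a product of two reflections. Orbits that start in $Q_d$ have moderate norm, since an instruction increases the norm by at most $2|\ell(0)|$. Finally, errors add: if each instruction is replaced by a nonexpansive map that differs from it by at most $\delta$ along the exact orbit, then the result changes by at most $S\delta$.

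\begin{prop}\label{prop4}
Let $(g_w)$ be a polynomial-space family of nonexpansive maps. Given $w$ and $\varepsilon$, one can construct in polynomial time a plain program $\Pi$ on $\R^k\times\R^k\times\R^7$ with
\begin{equation}\label{prog}
|\Pi(u,0,0)-(0,g_w(u),0)|\le\varepsilon,\qquad u\in Q_k .
\end{equation}
\end{prop}

The proposition follows by applying the next three lemmas in turn, each with accuracy $\varepsilon/3$.

\subsection{From Maps to Programs}

The first lemma is a density statement of the kind proved in \cite{goujon,mfs}, in the explicit form that we need. It moves $(x,0)$ to $(0,g_w(x))$ along the classical interpolation used in \cite{alexander}.

\begin{lem}\label{lem41}
One can construct in polynomial time a program on $\R^k\times\R^k\times\R$, with guards and reflections, that satisfies (\ref{prog}).
\end{lem}

\pf Take $\zeta\le1/(32k)$ with $1/\zeta$ an integer, and put $\delta=\zeta^7$. Let $\mathcal L=Q_k\cap\zeta\Z^k$ and $\mathcal L'=Q_k\cap\zeta^3\Z^k$. For $x\in\mathcal L$, evaluate $(1-\zeta)g_w(x)$ and round it to a point $\tilde x\in\mathcal L'$, with total error at most $\zeta^2/4$. The statement $\tilde x=v$ is decidable in polynomial space, so it can serve as a guard. For distinct $x,x_0\in\mathcal L$ we have $|\tilde x-\tilde x_0|\le(1-\zeta/2)|x-x_0|$, and hence
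\begin{equation}\label{gap}
|x-x_0|^2-|\tilde x-\tilde x_0|^2\ge\zeta^3/2 .
\end{equation}

For $\theta\in[\zeta,1-\zeta]$, let $\alpha=(1-\theta^2)/(1+\theta^2)$ and $\beta=2\theta/(1+\theta^2)$. Then $\alpha'^2+\beta'^2\le4$, and
$$\omega:=\beta\beta'=-\alpha\alpha'=\frac{4\theta(1-\theta^2)}{(1+\theta^2)^3}\ge\frac\zeta4 .$$
In the coordinates $(y,z,h)\in\R^k\times\R^k\times\R$, define
$$\lambda_{\theta,x,v}(y,z)=-\alpha'\langle x,y\rangle-\beta'\langle v,z\rangle-\frac\omega2(|x|^2-|v|^2),\qquad H_{\theta,x,v}=\{h\ge\zeta\lambda_{\theta,x,v}(y,z)\}.$$
The program has one stage for each $\theta=\zeta+\delta,\zeta+2\delta,\dots,1-\zeta$. A stage first translates by $(0,0,-\delta/\zeta)$. It then sweeps through all $(x,v)\in\mathcal L\times\mathcal L'$, projecting onto $H_{\theta,x,v}$ under the guard $\tilde x=v$.

Let $x_0\in\mathcal L$ be nearest to $u$. Write $\lambda_x$ and $H_x$ for $\lambda_{\theta,x,\tilde x}$ and $H_{\theta,x,\tilde x}$, and put
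$$Z_\theta=\Big(\alpha x_0,\ \beta\tilde x_0,\ \frac{\zeta\omega}2(|x_0|^2-|\tilde x_0|^2)\Big),\qquad Z_\theta^-=Z_\theta-\delta\Big(\alpha'x_0,\ \beta'\tilde x_0,\ \frac1\zeta\Big).$$
At $Z_\theta$, the slack $h-\zeta\lambda_x$ equals $\frac{\zeta\omega}2(|x-x_0|^2-|\tilde x-\tilde x_0|^2)$. It vanishes for $x=x_0$, and by (\ref{gap}) it is at least $\zeta^5/16$ otherwise. Since $|\nabla\lambda_x|^2\le4k$, passing to $Z_\theta^-$ changes each slack by at most $\zeta^6+4k\zeta^8\le\zeta^5/16$. So both points lie in $H_x$ for all $x\ne x_0$. Moreover, $Z^-_\theta-Z_\theta$ is an outer normal of $H_{x_0}$. Therefore the sweep maps $Z_\theta^-$ exactly to $Z_\theta$.

By Taylor's formula, the translation maps $Z_{\theta-\delta}$ to within $O(k\zeta\delta)$ of $Z_\theta^-$, with an absolute implied constant. There are at most $1/\delta$ stages, so $|\Pi(Z_\zeta)-Z_{1-\zeta}|=O(k\zeta)$. Finally, $Z_\zeta$ is within $O(k\zeta)$ of $(u,0,0)$, and $Z_{1-\zeta}$ is within $O(k\zeta)$ of $(0,g_w(u),0)$. It suffices to take $\zeta$ of order $\varepsilon/k$. \qed

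\subsection{Removing Guards and Reflections}

We say that a program $\Pi'$ with additional coordinates {\it simulates} $\Pi$ within $\varepsilon$ if $|\Pi'(u,0)-(\Pi(u),0)|\le\varepsilon$ on $Q_d$. In both proofs below, $M$ is a moderate integer that bounds every $|\ell|$ in $\Pi$ along the orbits from $Q_d$.

\begin{lem}\label{lem42}
Given a program and $\varepsilon$, one can construct in polynomial time a program without guards, with five more coordinates, that simulates it within $\varepsilon$.
\end{lem}

\pf Add a register $v\in\R^5$. Translate it from $0$ to $(B,0,0,0,0)$ at the start, and back at the end. A transposition of two register coordinates is a reflection. Replace each guarded projection $(\Psi,\ell)$ by three operations: apply the word of Lemma \ref{lemCF} to the register, project onto $\{\ell(u)\le Mv_1/B\}$, and apply the word in reverse order.

If $\Psi$ is false, then $v_1=B$ at the time of the projection, and nothing happens. If $\Psi$ is true, then $v_1=0$. With $\mu=M/B$, the projection then displaces $(u,v_1)$ by $-\ell(u)_+(\nabla\ell,-\mu)/(|\nabla\ell|^2+\mu^2)$. The distance from this to the desired displacement $-\ell(u)_+(\nabla\ell,0)/|\nabla\ell|^2$ is
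$$\frac{\mu\,\ell(u)_+}{|\nabla\ell|\sqrt{|\nabla\ell|^2+\mu^2}}\le\frac{M^2}B .$$
The reversed word undoes the permutation. Take $B\ge SM^2/\varepsilon$. \qed

The next lemma uses the familiar fact that many projections through small angles turn a vector with little loss \cite{av,hundal}.

\begin{lem}\label{lem43}
Given a program without guards and $\varepsilon$, one can construct in polynomial time a plain program, with one more coordinate, that simulates it within $\varepsilon$.
\end{lem}

\pf Call the new coordinate $t$. Replace the reflection in $\{\ell=0\}$ by the projections onto the hyperplanes $\{Jt=j\ell(u)\}$ for $j=1,\dots,J^2$ and then $j=-J^2,\dots,0$. Each of these is a product of two half-space projections.

These maps change only the orthonormal coordinates $(\ell(u)/|\nabla\ell|,t)$. In that plane they project onto lines through the origin. The lines turn through angles $\phi_j\le2|\nabla\ell|/J$, whose sum is $\pi$. If $J\ge2|\nabla\ell|$, the point $(r,0)$ is mapped to $(-r\prod_j\cos\phi_j,0)$, and
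$$1-\prod_j\cos\phi_j\le\frac12\sum_j\phi_j^2\le\frac{\pi|\nabla\ell|}J .$$
So the error per reflection is at most $\pi M/J$, and a moderate $J$ suffices. \qed

\section{Execution by Steepest Descent}

In this section, we compress a plain program into a linear program of polynomial size. For $d\ge 2k$, let $\mathcal K=\{0\}\times Q_k\times\{0\}\subset\R^k\times\R^k\times\R^{d-2k}$.

\begin{prop}\label{prop5}
Given a plain program $\Pi$ on $\R^d$ and $\varepsilon$, one can construct in polynomial time a polyhedron $P\subset\R^d\times\R^{d'}$, a vector $c\neq0$, a point $y^0\in\R^{d'}$ and an integer $S\ge1$ such that:

(i) the set of minimizers of $\langle c,\cdot\rangle$ on $P$ is $\mathcal K\times\{0\}$;

(ii) for each $u^0\in Q_d$, the point $(u^0,y^0)$ lies in $P$, and the steepest descent from it satisfies $|\gamma(S)-(P_{\mathcal K}\Pi(u^0),0)|\le\varepsilon$.
\end{prop}

Append to $\Pi$ the projections onto the coordinate half-spaces that define $\mathcal K$, whose product is $P_{\mathcal K}$. Then append at least one identity, and let $S=2^n$ be the new length. The $j$-th instruction projects onto $\{\ell_j\le0\}$, where $\ell_j=0$ for an identity. Expanding the coefficients in binary, we write
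$$\ell_j=\sum_{l=1}^r\sigma_{jl}f_l,\qquad\sigma_{jl}\in\{0,1\}.$$
Here $f_1,\dots,f_r$ is a list of polynomial length, consisting of the functions $\pm2^au_i$ and the constants $\pm2^a$ for $a=0,1,\dots$ up to the required number of digits. A circuit computes the bits $\sigma_{jl}$ from $j$. Let $M$ be a moderate integer that bounds all $|f_l|$ on a ball containing $Q_d$ and all orbits from $Q_d$.

\subsection{The Clock}

For $s\in[0,S]$, let $\Delta(s)$ be the distance from $s$ to $\Z$. Define
$$\varphi=(4\Delta-1)_+,\qquad\psi=\min\big(1,(8\Delta-1)_+\big),\qquad\sigma_l(s)=\sigma_{jl}\,\psi(s)\quad\text{for }s\in[j,j+1].$$
These functions vanish at the integers, and $\psi=1$ wherever $\varphi>0$.

\begin{lem}\label{lemclock}
One can construct in polynomial time affine functions $A_1,\dots,A_q$ with integer coefficients such that $\varphi,\sigma_1,\dots,\sigma_r$ occur, with distinct indices, among the gates
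$$z_i(s)=A_i\big(s,z_1(s),\dots,z_{i-1}(s)\big)_+,\qquad s\in[0,S].$$
\end{lem}

\pf Absolute values, minima and maxima are affine combinations of such gates and their inputs. Put $t_0=s$ and $t_i=|t_{i-1}-2^{n-i}|$ for $i=1,\dots,n$. Each fold preserves the distance to $\Z$, and $t_n\in[0,1]$. Hence $\Delta=\min(t_n,1-t_n)$, which gives $\varphi$ and $\psi$.

If $\Delta(s)\ge1/8$, then $\min(1,8(t_{i-1}-2^{n-i})_+)$ is $0$ or $1$, according to the side of the $i$-th fold. These $n$ bits determine $j=\lfloor s\rfloor$ in polynomial time, since unfolding the point $1/2$ according to them gives $j+1/2$. So a Boolean circuit computes $\sigma_{jl}$ from them. Evaluate that circuit with $\min$, $\max$ and $t\mapsto1-t$. The result lies in $[0,1]$ for all $s$, and equals $\sigma_{jl}$ where $\psi>0$. Its minimum with $\psi$ is $\sigma_l$. \qed

\subsection{The Linear Program}

Consider variables $\xi=(s,z,u,v)\in\R\times\R^q\times\R^d\times\R^r$. We now also write $\varphi$ and $\sigma_l$ for the corresponding coordinates of $z$. Let $\tilde P$ be defined by
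\begin{align}
&s\le S,\qquad z_i\ge0,\qquad z_i\ge A_i(s,z_1,\dots,z_{i-1}),\label{c1}\\
&v_l\ge f_l(u)-M(1-\sigma_l),\qquad v_l\ge-M\sigma_l,\qquad\sum_lv_l\le rM(1-\varphi),\label{c2}\\
&|v_l|\le M(S-s),\qquad|u_i|\le\chi_i+M(S-s),\label{c3}
\end{align}
where $\chi_i=1$ for $k<i\le2k$ and $\chi_i=0$ otherwise. The last inequality in (\ref{c2}) acts as a wall that pushes $u$ onto $\{\ell_j\le0\}$ during the $j$-th unit of time. The objective will drive $s$ forward, and will hold the gates at their correct values by geometrically graded costs in the manner of \cite{km}.

\medskip
\noindent{\it Proof of Proposition \ref{prop5}.} We divide the proof into four steps.

\noindent{\it Step 1: a feasible path.} Let $u^0,\dots,u^S$ be the orbit of $u^0$. On $[j,j+1]$, keep $u(s)=u^j$ if $\ell_j(u^j)\le0$. Otherwise $0<\ell_j(u^j)\le rM$, and $rM(1-\varphi)$ falls to $\ell_j(u^j)$ at some time in $[j+\frac14,j+\frac12)$. From that time until $j+\frac12$, move with velocity
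$$\dot u=-\lambda\nabla\ell_j,\qquad\lambda=4rM/|\nabla\ell_j|^2\le4rM,$$
and rest at all other times. During the motion $\ell_j(u)=rM(1-\varphi)$, and the motion ends at $u^{j+1}$. Take $z(s)$ from Lemma \ref{lemclock}, and set
$$v_l=\max\big(f_l(u)-M(1-\sigma_l),\,-M\sigma_l\big)\in[-M,M].$$
Where $\varphi>0$, we have $v_l=\sigma_{jl}f_l(u)$, so $\sum_lv_l=\ell_j(u)\le rM(1-\varphi)$. Where $\varphi=0$, this last bound on $\sum_l v_l$ is trivial. Constraints (\ref{c3}) clearly hold for $s\le S-1$. They also hold afterwards, when $v=0$ and $u=u^S\in\mathcal K$. Thus the piecewise linear path $\xi(s)$ lies in $\tilde P$. Its speed is moderate, and $\xi(0)=(0,z(0),u^0,0)$.

\noindent{\it Step 2: normal vectors.} Write all constraints in the form $(\cdots)\le0$. When $u$ rests, put $\nu'=0$. When $u$ moves, the last inequality in (\ref{c2}) is tight. For each $l$, so is the first one if $\sigma_{jl}=1$, and the second one if $\sigma_{jl}=0$. Let $\nu'$ be $\lambda$ times the sum of the gradients of these $r+1$ constraints. In both cases $\nu'\in N_{\tilde P}(\xi)$, and its components satisfy
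$$\nu'_s=0,\qquad|\nu'_{z_i}|\le4r^2M^2,\qquad\nu'_u=-\dot u,\qquad\nu'_v=0 .$$

Let $B$ be a moderate integer that bounds all $|\dot z_i|+4r^2M^2$ and the absolute values of all coefficients of the $A_i$. Put $c_i=(8B)^{q+1-i}$. For each $i$ choose $\tilde A_i\in\{0,A_i\}$ such that the constraint $\tilde A_i-z_i\le0$ is tight at $\xi(s)$. Define, for $i=q,\dots,1$,
\begin{equation}\label{mu}
\mu_i=c_i+\dot z_i+\nu'_{z_i}+\sum_{l>i}\mu_l\frac{\partial\tilde A_l}{\partial z_i}.
\end{equation}
If $0<\mu_l\le2c_l$ for $l>i$, then $|\mu_i-c_i|\le B+2B\sum_{l>i}c_l\le c_i/2$. So $0<\mu_i\le2c_i$ for all $i$. Hence $\nu=\nu'+\sum_i\mu_i\nabla(\tilde A_i-z_i)$ belongs to $N_{\tilde P}(\xi)$, and
\begin{equation}\label{nu}
|\nu_s|\le(8B)^{q+1},\qquad\nu_{z_i}=-c_i-\dot z_i,\qquad\nu_u=-\dot u,\qquad\nu_v=0 .
\end{equation}

\noindent{\it Step 3: the minimizers.} Take the objective $-K^2s+\sum_ic_iz_i$, where $K^2>(8B)^{q+1}$. Apply (\ref{mu}) at $\xi(S)$, with $\dot z$ and $\nu'$ replaced by $0$. This shows that, up to an additive constant, the objective equals
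$$(K^2-\nu_s)(S-s)+\sum_i\mu_i(z_i-\tilde A_i).$$
This is a combination of slacks with positive coefficients, and it vanishes at $\xi(S)$. So the minimizers are the feasible points with $s=S$ and $z_i=\tilde A_i$ for all $i$, that is, with $s=S$ and $z=z(S)$. At such points, (\ref{c2}) and (\ref{c3}) say exactly that $v=0$ and $u\in\mathcal K$.

\noindent{\it Step 4: scaling.} Let $\Sigma\xi=(Ks,z,u,v/K)$ and $P=\Sigma\tilde P$. The objective vector becomes $c=(-K,c_1,\dots,c_q,0,0)$, and $\Sigma^{-1}\nu\in N_P(\Sigma\xi)$. By (\ref{nu}),
$$\Sigma\dot\xi+c+\Sigma^{-1}\nu=\frac1K(\nu_s,0,0,\dot v).$$
The vector $(\nu_s,\dot v)$ has a moderate bound that does not depend on $K$ or $u^0$. For a moderate $K$, the right side therefore has norm at most $\varepsilon/S$. Lemma \ref{lemB} gives $|\gamma(S)-\Sigma\xi(S)|\le\varepsilon$ for the steepest descent from $\Sigma\xi(0)$. It remains to translate $(KS,z(S))$ to the origin and to list the coordinates $u$ first. \qed

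\section{Execution over Time-varying Networks}

In this section, we show that every $p$-network can be made to follow the steepest descent of a given linear program. We then prove the main results.

\subsection{Contraction in Rounds}

Let $C_1,\dots,C_N$ be polyhedra with $P=\bigcap_iC_i\ne\emptyset$. Consider the forced system
\begin{equation}\label{forced}
\dot y_i=\sum_{j\ne i}a_{ij}(y_j-y_i)+b_i\big(P_{C_i}(y_i)-y_i\big)+e_i(t),
\end{equation}
and write $\|y\|=\max_i|y_i|$. Let $y$ and $y'$ be solutions with forcings $e$ and $e'$. The distances $\delta_i=|y_i-y_i'|$ satisfy $\dot\delta_i\le\sum_ja_{ij}(\delta_j-\delta_i)+|e_i-e'_i|$ almost everywhere. Hence, for arbitrary nonnegative weights and gains,
\begin{equation}\label{nonexp}
\|y(t)-y'(t)\|\le\|y(s)-y'(s)\|+\int_s^t\|e-e'\|,\qquad s\le t.
\end{equation}
In particular, without forcing, once all nodes are in a ball centered at a point of $P$, they stay there.

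The system has $N^2$ {\it constraints}, indexed by $\iota$. Node $i$ has residual $r_\iota(y)=|y_i|_{C_i}$ and weight $a_\iota=b_i$. Arc $(j,i)$ has residual $r_\iota(y)=|y_i-y_j|$ and weight $a_\iota=a_{ij}$. Each residual is $2$-Lipschitz for $\|\cdot\|$. By Lemma \ref{lemH} there is a moderate $H\ge1$ such that, for every $y$ and every set $I$ of constraints, some $y'$ satisfies
\begin{equation}\label{hoff}
r_\iota(y')=0\quad(\iota\in I),\qquad\|y-y'\|\le H\max_{\iota\in I}r_\iota(y).
\end{equation}
On a $p$-network, (\ref{proj}) and (\ref{adj}) give, for every absolutely continuous curve $z(t)$ in $P$,
\begin{equation}\label{energy}
\frac d{dt}\sum_i\pi_i|y_i-z|^2\le-p\sum_\iota a_\iota r_\iota^2+2\sum_i\pi_i\langle y_i-z,e_i-\dot z\rangle .
\end{equation}
Here we used the identity $2\langle y_i-z,y_j-y_i\rangle=|y_j-z|^2-|y_i-z|^2-|y_j-y_i|^2$.

Call a constraint {\it heavy} on an interval if its weight has integral at least $N^{-2}$ there. The interval is a {\it round} if all nodes are heavy and the heavy arcs, with directions ignored, connect $\mathcal V$. A round may be arbitrarily long. Put
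$$V(t)=\min_{z\in P}\Big(\sum_i\pi_i(t)|y_i(t)-z|^2\Big)^{1/2}.$$
As in the theory of unrestricted products of projections \cite{bauschke}, the next estimate uses an error bound for every subfamily of constraints.

\begin{lem}\label{lemround}
There is $\kappa\in(0,1)$, with $1/\kappa$ moderate in the length of $(C_1,\dots,C_N,p)$, such that the following holds on every $p$-network. Let $E=\int_{t_0}^{t_1}\|e\|$. Then $V(t_1)\le V(t_0)+E$, and if $[t_0,t_1]$ is a round,
$$V(t_1)\le(1-\kappa)V(t_0)+2E.$$
If $e=0$, all nodes converge to one point $y^\infty\in P$, and $|y_i(t)-y^\infty|\le2V(t)/\sqrt p$.
\end{lem}

\pf Write $V_0=V(t_0)$. Apply (\ref{energy}) with $z$ fixed at the minimizer for $t_0$. The square root of the sum on its left grows at rate at most $\|e\|$. Integrating (\ref{energy}) therefore gives
\begin{equation}\label{drop}
V(t_1)^2\le(V_0+E)^2-p\int_{t_0}^{t_1}\sum_\iota a_\iota r_\iota^2 .
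\end{equation}
This proves the first claim.

Now let $[t_0,t_1]$ be a round. Put $\theta_0=(9H)^{-N^2-1}$ and $\kappa=p\theta_0^2/(8N^2)$. If $E\ge\theta_0V_0$, then $V_0+E\le(1-\kappa)V_0+2E$, and we are done. So assume $E<\theta_0V_0$.

Let $r$ be the largest residual of a heavy constraint at $t_0$. By (\ref{hoff}), $V_0\le Hr$. Among the $N^2+1$ disjoint intervals $[\theta,9H\theta)$ with $\theta=r(9H)^{-j}$, $j=1,\dots,N^2+1$, one contains no residual of $y(t_0)$. Fix that $\theta$, and note that $H\theta\ge\theta_0V_0>E$. Let $I$ consist of the constraints with residual below $\theta$ at $t_0$. All other residuals are at least $9H\theta$, and at least one of them belongs to a heavy constraint.

Choose $y'$ by (\ref{hoff}) for $y(t_0)$ and $I$, taking $y'=y(t_0)$ if $I$ is empty. It is an equilibrium of the unforced system that retains only the constraints in $I$. Treating the other terms as forcing, we get from (\ref{nonexp})
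$$\|y(t)-y'\|\le H\theta+E+J(t),\qquad J(t)=\int_{t_0}^t\sum_{\iota\notin I}a_\iota r_\iota .$$
As long as $J(t)\le H\theta$, it follows that $\|y(t)-y(t_0)\|\le4H\theta$, so all residuals outside $I$ remain at least $H\theta$. One of these constraints is heavy, so $J$ reaches $H\theta/N^2$ by time $t_1$. Consequently, the integral in (\ref{drop}) is at least $(H\theta/N)^2\ge(\theta_0V_0/N)^2$. Since $V_0+E\le2V_0$, we obtain $V(t_1)^2\le(1-2\kappa)(V_0+E)^2$, which implies the second claim.

By A1 there are infinitely many consecutive rounds, so $V\to0$ if $e=0$. At time $t$ all nodes lie in a ball of radius $V(t)/\sqrt p$ centered in $P$, and they stay there. This gives the last claim. \qed

\subsection{A Synchronizer Made of Half-spaces}

Let $P=C_2\cap\dots\cap C_N$, and let $C_1$ be the whole space. Let $c\ne0$, and suppose that $\langle c,\cdot\rangle$ has a nonempty set $Y$ of minimizers on $P$. Put $F(y)=\langle c,y\rangle-\min_P\langle c,\cdot\rangle$. Add coordinates $h=(h^2,\dots,h^N)$, and for $0<\eta<1$ define
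\begin{equation}\label{sets}
X_1=\Big\{(y,h):\sum_{l=2}^Nh^l\ge\eta F(y)\Big\},\qquad X_i=\{(y,h):y\in C_i,\ h^i\le0\},\quad i\ge2 .
\end{equation}
Since $F\ge0$ on $P$, we have $X_0=Y\times\{0\}$.

Node 1 pushes $y$ in the direction $-c$, but in doing so it raises every $h^l$, and it stops when their sum reaches $\eta F$. Only the projection of node $l$ can remove $h^l$. Sustained progress therefore requires contact with every node, as with the synchronizers of distributed computing \cite{awerbuch}.

\begin{prop}\label{prop6}
Given these data and $p$, $\varepsilon$, $S\ge1$ and $D\ge1$, one can choose $\eta$ in polynomial time so that the following holds on every $p$-network. Let $y^*\in Y$, and let $x_i(0)=(y_i(0),0)$ with $y_i(0)\in P$ and $|y_i(0)-y^*|\le D$. If the steepest descent from $\gamma(0)=\sum_i\pi_i(0)y_i(0)$ satisfies $|\gamma(S)-y^*|\le\varepsilon$, then $|x^\infty-(y^*,0)|\le3\varepsilon$.
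\end{prop}

\pf Write $x_i=(y_i,h_i)$. The projection term of node 1 is $\rho\,(-\eta c,1,\dots,1)$, where
$$\rho=b_1\,\frac{\big(\eta F(y_1)-\sum_lh_1^l\big)_+}{N-1+\eta^2|c|^2}.$$
For $i\ge2$, the projection term contributes $b_i(P_{C_i}(y_i)-y_i)$ to $\dot y_i$ and $-b_i(h_i^i)_+$ to $\dot h_i^i$. Define the {\it internal time}
$$\tau(t)=\eta\int_0^t\pi_1\rho .$$
Then $y$ solves (\ref{forced}) with $e_1=-\eta\rho c$ and $e_i=0$ for $i\ge2$, so $\|e\|\le|c|\dot\tau/p$.

All nodes stay within $D$ of $(y^*,0)$, so $\eta F(y_1)\le\bar h:=\eta|c|D$. The source $\rho$ vanishes when $\sum_lh_1^l\ge\bar h$, and each sink vanishes when $h_i^i\le0$. The maximum principle for averaging gives
\begin{equation}\label{heights}
h_i^l\ge0,\qquad\sum_lh_i^l\le\bar h .
\end{equation}
Below, the constants in $O(\cdot)$ are moderate, and they do not depend on $\eta$, the network or the initial state.

\noindent{\it Step 1: every interval on which $\tau$ increases by $2\eta\bar h$ is a round.} On such an interval $\int\pi_1\rho=2\bar h$. Since $\rho\le b_1\bar h$, node 1 is heavy. For $1\in A\subseteq\mathcal V$ and $l\ge2$, put $m_A^l=\sum_{i\in A}\pi_ih_i^l\in[0,\bar h]$. By (\ref{adj}), the arcs inside $A$ cancel in its derivative:
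$$\dot m_A^l=\pi_1\rho+\sum_{i\in A,\,j\notin A}\big(\pi_ia_{ij}h_j^l-\pi_ja_{ji}h_i^l\big)-\mathbf 1_{l\in A}\,\pi_lb_lh_l^l .$$
Integrating and using (\ref{heights}), we get
$$\int\Big(\sum_{i\in A,\,j\notin A}a_{ji}+\mathbf 1_{l\in A}\,b_l\Big)\ge1 .$$
With $A=\mathcal V$, this shows that node $l$ is heavy. With $A\ne\mathcal V$ and $l\notin A$, it shows that a heavy arc leaves $A$. So the interval is a round.

\noindent{\it Step 2: the nodes stay together and near $P$.} Cut the time axis where $\tau$ first reaches the multiples of $2\eta\bar h$. On each piece $\int\|e\|=O(\eta^2)$. By time $t$, the number of completed pieces is $n=\lfloor\tau(t)/(2\eta\bar h)\rfloor$, and each is a round. Lemma \ref{lemround} gives
$$V(t)\le(1-\kappa)^nD+O(\eta^2)\le\frac D{\kappa(n+1)}+O(\eta^2).$$
If $\tau(t)\ge\eta$, then $n+1\ge1/(2\bar h)$. Therefore
\begin{equation}\label{Vsmall}
V(t)=O(\eta)\qquad\text{whenever }\tau(t)\ge\eta .
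\end{equation}

\noindent{\it Step 3: tracking.} Put $\bar y=\sum_i\pi_iy_i$ and $W=\sum_i\pi_i|y_i-\gamma(\tau)|^2$. Pure averaging from $y(0)$ keeps all nodes in $P$, so it solves the unforced system (\ref{forced}). Its weighted mean is constantly $\gamma(0)$. By (\ref{nonexp}), $|\bar y-\gamma(0)|\le|c|\tau/p$. Thus $|\bar y-\gamma(\tau)|=O(\eta)$ while $\tau\le\eta$. If $\tau$ reaches $\eta$, then at that moment
$$W\le|\bar y-\gamma(\tau)|^2+V^2=O(\eta^2).$$

For later times, write $\dot\gamma=-c-\nu$, where $\nu\in N_P(\gamma)$ and $|\nu|\le2|c|$. Apply (\ref{energy}) with $z=\gamma\circ\tau$. The chain rule is valid because $\tau$ is monotone and absolutely continuous, and it gives
$$\dot W\le2\dot\tau\big(\langle\bar y-y_1,c\rangle+\langle\bar y-\gamma(\tau),\nu\rangle\big).$$
All nodes are within $V/\sqrt p$ of some point $z'\in P$, and $\langle z'-\gamma(\tau),\nu\rangle\le0$. Hence $\dot W\le8|c|\dot\tau V/\sqrt p$. With (\ref{Vsmall}), we find $W=O(\eta)$ while $\eta\le\tau\le S$.

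We can therefore choose $\eta$, with $1/\eta$ moderate, so that $\bar h\le\varepsilon$ and
$$|\bar y-\gamma(\tau)|\le\varepsilon\quad\text{if }\tau\le S,\qquad\max_i|y_i-\gamma(S)|\le\varepsilon\quad\text{if }\tau=S .$$

\noindent{\it Step 4: the limit.} If $\tau$ reaches $S$, then at that moment all nodes are within $3\varepsilon$ of $(y^*,0)\in X_0$, and they stay there. Otherwise $\tau$ increases to some $\tau_\infty\le S$. By Lemma \ref{lemround}, applied to the sets $X_i$, the consensus point exists and has the form $(y^\infty,0)$ with $y^\infty\in Y$. By Step 3, $|y^\infty-\gamma(\tau_\infty)|\le\varepsilon$. Since $y^\infty$ is a rest point of the steepest descent, Lemma \ref{lemB} gives $|y^\infty-\gamma(S)|\le\varepsilon$. Thus $|y^\infty-y^*|\le2\varepsilon$. \qed

\subsection{Proofs of the Main Results}

We first record the upper bound on complexity.

\begin{lem}\label{lemspace}
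For polyhedral sets, a rational initial state, and constant rational weights and gains satisfying A1, the point $x^\infty$ can be computed within $\varepsilon$ in polynomial space.
\end{lem}

\pf The positive stationary solution of (\ref{adj}) has polynomially many digits, so A2 holds with $1/p$ moderate. Every interval of a suitable moderate length is a round. By Lemma \ref{lemround}, there is a moderate time $t^*$ at which all nodes are within $\varepsilon/2$ of $x^\infty$.

Apply Euler's method with step $\delta$, rounding with error at most $\delta^2$ after each step. If $\delta(\sum_ja_{ij}+b_i)\le1$ for all $i$, each node's update is a convex combination of states and a projection, so the Euler map is nonexpansive for $\|\cdot\|$. The vector field has a moderate Lipschitz constant and a moderate norm along the solution. Hence the error at time $t^*$ is at most a moderate multiple of $\delta$, and a moderate $1/\delta$ suffices. Only the current state and a step counter need to be stored. \qed

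\noindent{\it Proof of Theorem \ref{thm1}.} Suppose that (\ref{flow}) computes $(g_w)$. Take $N=2$, $p=1/2$, unit weights and gains, and equal inputs. By Lemma \ref{lemspace}, $(g_w)$ is a polynomial-space family. By (\ref{nonexp}), $|g_w(u)-g_w(u')|\le|u-u'|+2\varepsilon$ for every $\varepsilon$, so $g_w$ is nonexpansive.

Conversely, apply Propositions \ref{prop4} and \ref{prop5} with accuracy $\varepsilon/4$. The number of inequalities of $P$ is polynomial in the length of $(w,\varepsilon)$, and does not depend on $N$ or $p$. Distribute them as evenly as possible among $C_2,\dots,C_N$, and define the sets by (\ref{sets}). Then $X_0$ is the output cube. If $N$ exceeds the number of inequalities of $P$, each $X_i$ has at most two.

Let $x^0$ consist of $y^0$ in its coordinates and zeros elsewhere. The initial $y$-states $(u_i,0,0,y^0)$ lie in $P$, within a moderate distance $D$ of every point of $Y$. Their weighted mean is $(\bar u,0,0,y^0)$, where $\bar u=\sum_i\pi_i(0)u_i\in Q_k$. Apply Proposition \ref{prop6} with accuracy $\varepsilon/4$ and $y^*=(P_{\mathcal K}\Pi(\bar u,0,0),0)$. It gives $|x^\infty-(y^*,0)|\le3\varepsilon/4$. Since $(0,g_w(\bar u),0)\in\mathcal K$, the output coordinates of $y^*$ are within $\varepsilon/4$ of $g_w(\bar u)$. This proves (\ref{goal}). \qed

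\noindent{\it Proof of Theorem \ref{thm2}.} We cancel the unknown weights by taking ratios, as in \cite{kdg}. Let $L\ge1$ be a moderate integer bound on the Lipschitz constant of $G_w$, and let $B=L(k+1)/p^2$. For $(v,t)\in Q_k\times Q_1$, put $R(v,t)=P_{Q_k}(v/\max(t,p))$. This map is $(k+1)p^{-2}$-Lipschitz. Hence
$$g_{w,p}(v_1,t_1,\dots,v_N,t_N)=B^{-1}\big(G_w(R(v_1,t_1),\dots,R(v_N,t_N)),\,0\big)$$
is a polynomial-space family of nonexpansive self-maps of $Q_{N(k+1)}$.

Apply Theorem \ref{thm1} to this family with accuracy $\varepsilon/B$. Give node $i$ the input that is $(u_i,1)$ in the $i$-th block and zero in the others. The weighted mean has blocks $\pi_i(0)(u_i,1)$, and $R$ maps the $i$-th block to $u_i$ because $\pi_i(0)\ge p$. Finally, dilate the sets and the initial states by $B$. This dilates every solution of (\ref{flow}) by $B$. \qed

\noindent{\it Proof of Corollary \ref{cor1}.} The upper bound is Lemma \ref{lemspace}. For hardness, take $k=1$ and let $g_\Psi$ be the constant $1$ or $-1$, according to whether the QBF $\Psi$ is true or false. Apply Theorem \ref{thm1} with $\varepsilon=1/4$, a sufficiently large polynomial $N$, and $p=1/N$. \qed

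\noindent{\it Proof of Theorem \ref{thm3}.} The map $U=P_{X_N}\cdots P_{X_1}$ is nonexpansive, and its fixed point set is $X_0$. By Wittmann's theorem \cite{wittmann}, the sequence
$$z_0=x,\qquad z_n=\frac1{n+1}\,x+\frac n{n+1}\,U(z_{n-1})$$
converges to $P_{X_0}(x)$.

Switch on one weight or gain at a time. With $a_{ij}=1$, node $i$ forms any proper convex combination of $x_i$ and $x_j$, or copies $x_j$ to any accuracy. With $b_i=1$, it applies $P_{X_i}$ to any accuracy. Let one node store $x$ and another hold the working value. To apply $P_{X_i}$ to the working value, first copy $x$ to a third node if node $i$ is storing it, then copy the working value to node $i$, and project. In this way any $z_n$ is obtained to any accuracy in finite time.

Let all nodes copy the result, for $n$ so large that they end within $\varepsilon$ of $P_{X_0}(x)$. From then on, set all weights and gains to $1$. The nodes stay in that ball, and A1 holds. Take $\pi_i=1/N$ after the last switch, and solve (\ref{adj}) backward over the finite initial period. The solution remains a positive probability vector, so A2 holds for some $p>0$.

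If the sets in Definition \ref{defc} do not depend on $p$, it follows that $g_w(u)$ is within $\varepsilon$ of ${\rm out}(P_{X_0}(x^0+(u,0)))$ for $N=3$. This projection is computable in polynomial time. \qed

\begin{remark}\rm
The sets of Theorem \ref{thm1} also work for the classical method of successive projections, in any order. Alternate phases in which only $b_i=1$ with long phases of symmetric averaging. This moves a common state $x$ arbitrarily close to $P_{X_i}(x)$ and keeps $\pi_i\equiv1/N$. So every finite product of the $P_{X_i}$ is reproduced to any accuracy on some $(1/N)$-network. An infinite product that uses every set infinitely often converges to a point of $X_0$ \cite{ac}, and balls around that point are invariant. Hence, starting from $x^0+(u,0)$, the output of its limit is within $\varepsilon$ of $g_w(u)$.
\end{remark}

\section{Conclusions}

This paper characterized the maps computed by averaging combined with projection onto local polyhedra. They are exactly the nonexpansive polynomial-space maps, and one choice of sets serves all networks with a given lower bound on influence, including those with unbounded periods of disconnection. Without such a bound, and with at least three nodes, only the metric projection can be guaranteed. It remains open whether one inequality per node suffices under IJC, and whether Theorem \ref{thm3} holds when the gains are fixed at $1$.

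\section*{Appendix}

\noindent{\bf A.1\; Proof of Lemma \ref{lemCF}}

Put $\Psi$ in prenex form with $n$ quantifiers, and replace each $\exists$ by $\neg\forall\neg$. For every $5$-cycle $\sigma$, we define a word $W(\Psi,\sigma)$ of $4^n$ permutations whose product is $\sigma$ if $\Psi$ is true and the identity otherwise. A formula without quantifiers is evaluated directly and gives one letter. The word $W(\neg\Psi,\sigma)$ is $W(\Psi,\sigma^{-1})$ with its last letter multiplied on the right by $\sigma$.

Every $5$-cycle is a commutator $\sigma=\alpha\beta\alpha^{-1}\beta^{-1}$ of $5$-cycles \cite{barrington}. For $\Psi=\forall b\,\Psi_b$, concatenate
$$W(\Psi_0,\alpha)\,W(\Psi_1,\beta)\,W(\Psi_0,\alpha^{-1})\,W(\Psi_1,\beta^{-1}).$$
The $j$-th letter is found by following one branch of this recursion. Finally, write each letter as a product of four transpositions or identities. \qed

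\noindent{\bf A.2\; Proof of Lemma \ref{lemnet}}

In both cases the arcs that are present at arbitrarily large times form a strongly connected digraph, and the dwell time gives A1. Let $\Phi(t,s)$ be the stochastic transition matrix of $\dot v_i=\sum_ja_{ij}(v_j-v_i)$. By a diagonal argument, $\pi(s)^T=\lim_nN^{-1}\mathbf 1^T\Phi(t_n,s)$ exists for all $s$ along some sequence $t_n\to\infty$. It satisfies $\pi(s)^T=\pi(t)^T\Phi(t,s)$, which is the differential equation in (\ref{adj}). It remains to bound $\pi$ from below.

\noindent{\it Directed Case:} Let $T_0=T+2\tau_D$. In each interval of length $T_0$, every arc of some strongly connected digraph is present for a time at least $\tau_D$. The corresponding entries of $\Phi(s+T_0,s)$, and its diagonal entries, are at least $\min(1,a_*\tau_D)e^{-Na^*T_0}$. A product of $N-1$ such matrices has all entries at least $p$. Hence $\pi_j(s)\ge p$.

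\noindent{\it Bidirectional Case:} We use the weighted sum of Hendrickx and Tsitsiklis \cite{ht}. Let $\chi=a_*/a^*$, so that $a_{ij}\ge\chi a_{ji}$. Let $v_{(1)}\le\dots\le v_{(N)}$ be the sorted entries of the $j$-th column of $\Phi(t,s)$, and label the nodes by rank. For almost every $t$, a pair $i<l$ contributes $(\chi^ia_{il}-\chi^la_{li})(v_{(l)}-v_{(i)})\ge0$ to the derivative of $\sum_i\chi^iv_{(i)}$. This sum equals $\chi^N$ at $t=s$. So every column sum of $\Phi(t,s)$ is at least $\chi^N$, and $\pi_j(s)\ge\chi^N/N$. \qed

\end{document}
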